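# The Cost of Sharing Dynamics in Multi-Environment POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-environment POMDP (ME-POMDP) asks for one policy that performs well in each of $n$ POMDPs on $q$ states. Bovy et al. showed that the environments can be given a common transition function, using $q^n$ states and letting both observations and rewards vary. We remove this exponential blow-up. With $nq$ states, only the rewards need to vary, and every policy keeps its value. With $O(nq)$ states and two extra steps, only one binary observation needs to vary. We then determine the cost exactly. For discounted objectives and no extra steps, if the reward range may grow by a factor $\lambda$ dividing $n$, the worst-case number of states is $\lambda q^{n/\lambda}$. We extend this trade-off to reductions with extra steps, and show that a common reward function squares its exponent. The exponents persist for polynomial horizons and approximate values. Finally, if a small error is allowed, a finite-horizon ME-POMDP reduces to one ordinary POMDP of polynomial size.

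## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that acts on incomplete information about its state [4]. Often the model is uncertain as well. A multi-environment POMDP (ME-POMDP) [1] lists finitely many candidate models and scores a policy by its worst expected reward among them.

The candidates may disagree about transitions, observations and rewards, so it is natural to ask which disagreements are essential. Bovy et al. [1] answer with a chain of reductions. All are polynomial except the last, their Theorem 4, which makes the transitions common by running every environment in parallel. For $n$ environments on $q$ states, this product has $q^n$ states, and both its observations and its rewards depend on the environment.

**Contributions** We replace the product by reductions of linear size and determine the optimal trade-off between the two. Table 1 compares the constructions.

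1. **Smaller reductions to smaller classes.** Every ME-POMDP reduces to one with $O(nq)$ states in which only the rewards vary (Theorem 1), and to one in which only a single binary observation varies (Theorem 2). Both reductions are exact, for finite and infinite horizons. For finite horizons, the environments can be removed altogether at the price of a small error (Theorem 3).

2. **Matching lower bounds.** The state count of Theorem 1 without extra steps is exactly optimal for each integer reward range, and the trade-off in Theorem 2 has the optimal order of exponent (Theorem 4). The exponents are unchanged for polynomial horizons and approximate values, up to a factor $1-O(\epsilon)$ (Theorem 5).

| Reduction | What varies | Extra steps | Reward range | States |
|---|---|---|---|---|
| Product [1] | observations, rewards | 0 | $1$ | $q^n$ |
| Theorem 1 | rewards | 0 | $n$ | $nq$ |
| Theorem 1 | observations, rewards | 0 | $\lambda$ dividing $n$ | $\lambda q^{n/\lambda}$ |
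| Theorem 1 | observations, rewards | 2 | $1$ | $nq+2n+1$ |
| Theorem 2 | one binary observation | 2 | $2n$ | $2nq+4n+1$ |

*Table 1: Exact reductions for $n$ environments, $q$ states and rewards in $[0,1]$.*

## 2 Related Work

Multi-environment MDPs were introduced by Raskin and Sankur [5], and partially observable versions are studied in [1, 7]. Brice et al. [3] prove that the finite-horizon threshold problem is PSPACE-complete. They treat varying rewards as an equivalent formulation, referring to [1] for the equivalence. Bovy et al. [2] prove PSPACE-hardness when only observations vary. These results make the finite-horizon decision problems equivalent. Such an equivalence preserves yes/no answers, whereas our exact reductions preserve the value of every policy and also cover infinite horizons. We know of no earlier improvement on the product construction, or lower bound for it.

Our constructions use several known ideas. Drawing a hidden environment at random is standard [2, 6], and we combine it with importance weighting and the one-time pad [9]. The closest precursor of Theorem 2 is a hardness gadget for Markovian policies in [2], where a coin-guessing game induces the agent to pass an environment-dependent observation on to the dynamics. Our agent has perfect recall, so it must pass this information on without learning it. Theorem 2 also uses the majority encoding known from random access codes [10]. Theorem 3 uses the variational formula for conditional value-at-risk [11] and repeats episodes, as in finite-trial convex reinforcement learning [12].

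Our lower bounds draw on the theory of streaming algorithms. Li et al. [13] extract linear sketches from the recurrent behavior of automata. Hosseini et al. [14] do so for short streams by conditioning on a sequence of memory states, with a constant-factor loss in memory bits. We use both ideas, together with an entropy argument in the spirit of [15], but need exact state counts and sharp constants when the signal is weak.

## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\Delta(X)$ be the set of distributions on $X$.

**Definition 1 (ME-POMDP).** An ME-POMDP $\mathcal M$ consists of finite sets $S,A,Z$ of states, actions and observations, a discount $\gamma\in(0,1]$, a horizon $H\in\mathbb N\cup\{\infty\}$, and $n$ environments. Environment $i$ has transitions $T_i\colon S\times A\to\Delta(S)$, observations $O_i\colon S\times A\to\Delta(Z)$, rewards $R_i\colon S\times A\to\mathbb R$ and an initial distribution $b_i$. If $H=\infty$, then $\gamma<1$.

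A policy is a map $\pi\colon(A\times Z)^*\to\Delta(A)$. In environment $i$ we have $s_1\sim b_i$, $s_{t+1}\sim T_i(s_t,a_t)$ and $z_t\sim O_i(s_{t+1},a_t)$. Set
$$V_i^\pi=\mathbb E\sum_{t=1}^H\gamma^{t-1}R_i(s_t,a_t),\qquad V^\pi=\min_iV_i^\pi,\qquad V^*=\sup_\pi V^\pi .$$
By Kuhn's theorem [8], a finite mixture of policies is equivalent, in all environments at once, to a single policy. We identify the two.

The input model has $q=|S|\ge2$ states and, after an affine normalization, rewards in $[0,1]$. Its values lie in $[0,D]$, where $D=\sum_{t=1}^H\gamma^{t-1}$.

Following [1], a *multi-observation POMDP* (MO-POMDP) is an ME-POMDP whose environments share the transitions and the initial distribution. We call it *reward-only* if they also share the observation function, and *observation-only* if they also share the reward function.

### 3.1 Simulations

**Definition 2 (Simulation).** A *simulation* of $\mathcal M$ is a MO-POMDP $\hat{\mathcal M}$ with discount $\gamma$, horizon $H+d$ and any finite number of environments, together with a policy $\tau$ for the first $d\ge0$ steps, called the *prefix*. Each prefix step may have its own action and observation sets, and later steps use $A$ and $Z$. Writing $\tau\pi$ for the policy that runs $\tau$ and then starts $\pi$ afresh, we require
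$$\hat V^{\tau\pi}=\gamma^dV^\pi\qquad\text{for every policy }\pi. \tag{1}$$
The *size* is the number of states. The *range* is $\max_j(\max\hat R_j-\min\hat R_j)$. The *width* is the number of action sequences that $\tau$ can play, which is $1$ if $d=0$.

Dividing the rewards by $\gamma^d$ removes the factor in (1).

A simulation is *sound* if two further conditions hold for every policy $\sigma$ of $\hat{\mathcal M}$. First, the prefix history has the same law in all environments. Second, the policy $\pi_\sigma$ that samples a prefix history from this law and continues as $\sigma$ would satisfies $\gamma^dV^{\pi_\sigma}\ge\hat V^\sigma$. In a sound simulation, $\hat V^*=\gamma^dV^*$, and both $\pi\mapsto\tau\pi$ and $\sigma\mapsto\pi_\sigma$ preserve optimality. Our simulations are sound, while our lower bounds need only (1).

In these terms, [1, Theorem 4] gives every ME-POMDP with a common observation function a simulation with no prefix, range at most $1$ and size $q^n$.

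Let $\varphi$ be the piecewise-linear interpolation of $\varphi(0)=0$ and $\varphi(j)=q^j$ for integers $j\ge1$. It is increasing and convex. Define
$$\Phi(k)=k\,\varphi(n/k).$$
For an integer $k\le n$, this equals $\sum_Iq^{|I|}$ over a partition of $[n]$ into $k$ parts whose sizes differ by at most one. In particular, $\Phi(k)=kq^{n/k}$ if $k$ divides $n$. For $k\ge n$ we have $\Phi(k)=nq$.

## 4 Reductions to Restricted Models

We make first the transitions common, then the rewards, and finally the whole model. The proofs are in Appendix A.1.

### 4.1 Common Transitions

Instead of running all environments, we split them into blocks and run one hidden block. Environment $i$ pays only when its own block runs, and scales its rewards to compensate. A prefix can make this event more likely: the environment sends part of the block's index under a one-time pad, the agent repeats it, and the transition function decrypts it.

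**Theorem 1.** *Let $m,\lambda$ be positive integers with $k=m\lambda\le n$. Every ME-POMDP has a sound simulation with $d\le2$, width $m$, rewards in $[0,\lambda]$ and size at most $\Phi(k)+2k+1$.*

*If $m=1$, there is no prefix, the size is $\Phi(\lambda)$, and $\hat V_i^\pi=V_i^\pi$ for all $i$ and $\pi$. If also $\lambda=n$, the simulation is reward-only and has $nq$ states.*

For $m=1$ the policy is unchanged. The reduction therefore also applies to restricted policy classes, such as finite-state controllers.

### 4.2 Common Rewards

A common reward function cannot test whether the right block is running. We instead multiply the rewards by a hidden sign and by the agent's guess of that sign. Environment $i$ reveals the sign in its own block and shows an independent coin in the others. The wrong blocks then contribute zero in expectation.

**Theorem 2.** *Let $\mathcal M$ be an ME-POMDP.*

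*(a) It has a sound observation-only simulation with $d=2$, width $2$, rewards in $[-n,n]$ and $2nq+4n+1$ states. The environments differ only in how one binary observation is generated.*

*(b) If $m$ is an integer with $2\le m\le n$ and $m\lambda^2\ge400n$, it has a sound observation-only simulation with $d\le3$, width at most $m$, range at most $\lambda$ and size at most $4n(2q)^B$, where $B=\lceil(20n/(m\lambda))^2\rceil$.*

If $|A|,|Z|\ge2$, the prefix in (a) can be written in the original alphabets, with surplus actions treated as synonyms. Proposition 1 of [1] gives a model with a single observation for which no common reward function is possible over the same alphabets. Once two extra steps are allowed, a second observation always removes this obstruction.

### 4.3 A Single Environment

To remove the environments entirely, we play many episodes in random environments. The agent then announces a score that it claims to have reached in every environment. Storing all $n$ scores would take exponentially many states, so the model stores one secretly chosen score and penalizes a false claim.

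**Theorem 3.** *Let $H<\infty$, $n\ge2$, $\epsilon>0$ and $K=\lceil2n\ln n/\epsilon^2\rceil$. There is an ordinary undiscounted POMDP with $O(n^2qH^2K^2)$ states and horizon $K(H+2)+1$ such that*
$$V^*-\epsilon D\le\hat V^*\le V^*.$$
*Every policy $\sigma$ of this POMDP yields a policy $\pi$ of $\mathcal M$ with $V^\pi\ge\hat V^\sigma$.*

## 5 Lower Bounds for Simulations

All our lower bounds use one deterministic, fully observable model. Let $c(x)=\cos(2\pi x/q)$, and let $\operatorname{sg}(x)$ be $1$ if $c(x)\ge0$ and $-1$ otherwise.

**Definition 3 (Counter model).** The model has $S=Z=\mathbb Z_q$, initial state $0$ and actions $[n]\cup\{+,-\}$. The observation is the state. In environment $i$, action $i$ adds one to the state, and the other actions leave it unchanged. The rewards are
$$R_i(s,\pm)=\tfrac12\bigl(1\pm\operatorname{sg}(s)\bigr),\qquad R_i(s,j)=\mathbf 1[j\ne i]\quad(j\in[n]).$$

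### 5.1 Exact Simulations

**Theorem 4.** *Let $H=\infty$ and $\gamma\in(0,1)$. Every simulation of the counter model with width at most $m$ and range at most $\lambda$ has size*
$$N\ge\Phi(m\lambda).$$
*If it is observation-only, then also*
$$\log_qN\ge\Bigl(\frac n{2m\lambda}\Bigr)^2\qquad\text{and}\qquad m\lambda^2\ge\frac n4 .$$

The proof, in Appendix A.2, drives the simulation with random increments. A recurrent class that retains the signal of $j$ counters must have at least $q^j$ states, and each counter must be retained with probability at least $1/(m\lambda)$.

Theorems 1 and 4 determine the worst-case size for discounted objectives. Without a prefix, it is exactly $\Phi(\lambda)$ for every integer range $\lambda\le n$. With width $m$ and $m\lambda\le n$, it is $\Phi(m\lambda)$ up to an additive $2m\lambda+1$. Thus the product of [1] is optimal at $m=\lambda=1$, and no width or range brings the worst case below $nq$.

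For observation-only simulations, Theorems 2 and 4 place the threshold for existence at $m\lambda^2=\Theta(n)$ when $2\le m\le n$. Above this threshold, the optimal $\log_qN$ is $\Theta((n/(m\lambda))^2)$, up to an additive $O(1+\log_qn)$.

### 5.2 Approximate Simulations

The exponents do not rely on infinite horizons or exact values.

**Theorem 5.** *Let $\gamma=1$, $0<\epsilon<1/10$ and $8nq^3\epsilon^{-2}\ln(2n/\epsilon)\le H<\infty$. Consider a simulation of the counter model in which (1) holds only up to an additive error $\epsilon H$. If its width is at most $m$, its range is at most $\lambda$, and $m\lambda\le n$, then its size satisfies*
$$\log_qN\ge(1-10\epsilon)\frac n{m\lambda}.$$
*If it is observation-only, then also $\log_qN\ge\bigl((1-10\epsilon)n/(2m\lambda)\bigr)^2$.*

The proof, also in Appendix A.2, replaces recurrent classes by an entropy estimate.

## 6 Conclusion

Uncertainty about rewards alone, or about one binary observation, expresses arbitrary discrete model uncertainty with linearly many states. The exponential cost of sharing transitions can be exchanged for reward range or prefix width, at the rate given by $\Phi$.

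**Limitations** The exact state count is proved for discounted infinite horizons. For finite horizons we obtain only the exponent, and in the observation-only case the constants in the exponent do not match. The lower bounds concern reductions that preserve the robust value of every policy, and do not apply to those that preserve only the optimum. We have not tested whether the smaller models speed up existing solvers.

## References

[1] E. M. Bovy, C. Probine, M. Suilen, U. Topcu, N. Jansen. Multi-environment POMDPs: Discrete model uncertainty under partial observability. NeurIPS, 2025. arXiv:2510.23744.

[2] E. M. Bovy, C. Probine, M. Suilen, U. Topcu, N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

[3] L. Brice, F. Cano, K. Chatterjee, T. A. Henzinger, S. Muroya. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537, 2026.

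[4] L. P. Kaelbling, M. L. Littman, A. R. Cassandra. Planning and acting in partially observable stochastic domains. Artificial Intelligence, 1998.

[5] J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. FSTTCS, 2014.

[6] I. Chadès, J. Carwardine, T. G. Martin, S. Nicol, R. Sabbadin, O. Buffet. MOMDPs: A solution for modelling adaptive management problems. AAAI, 2012.

[7] M. F. L. Galesloot, R. Andriushchenko, M. Češka, S. Junges, N. Jansen. Robust finite-memory policy gradients for hidden-model POMDPs. IJCAI, 2025.

[8] H. W. Kuhn. Extensive games and the problem of information. Contributions to the Theory of Games II, 1953.

[9] C. E. Shannon. Communication theory of secrecy systems. Bell System Technical Journal, 1949.

[10] A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

[11] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. Journal of Risk, 2000.

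[12] M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Convex reinforcement learning in finite trials. JMLR, 2023.

[13] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[14] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019. arXiv:1809.09063.

[15] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM Journal on Discrete Mathematics, 2014.

## A Complete Proofs

### A.1 Proofs from Section 4

For $I\subseteq[n]$, the *block* $I$ is the product construction of [1] restricted to $I$. It has states $S^I$, initial distribution $\prod_{i\in I}b_i$ and transitions $\prod_{i\in I}T_i(s_i,a)$. In environment $i\in I$, its observations follow $O_i(s_i,a)$. In any other environment, they are generated as in environment $\min I$. An empty block has one state and a fixed observation. For $i\in I$, the coordinate $s_i$, the actions and the observations have the same joint law in environment $i$ of the block as in environment $i$ of $\mathcal M$.

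After a prefix, a block is entered through an additional *entry state*. This state emits a dummy observation. Its rewards and transitions are the averages of those of the block under the initial distribution. The first action in $\mathcal M$ is independent of the initial state, so using the entry state changes no expected reward. All prefix rewards are zero.

**Proof of Theorem 1.** Partition $[n]$ into $k$ blocks whose sizes differ by at most one, indexed by $(u,v)\in[\lambda]\times\mathbb Z_m$. Together they have $\Phi(k)$ states. Let $(u_i,v_i)$ be the block containing $i$. Define $\hat R_i=\lambda R_i(s_i,a)$ in that block and $\hat R_i=0$ elsewhere.

If $m=1$, start in a uniformly random block. The block of $i$ runs with probability $1/\lambda$, so $\hat V_i^\pi=V_i^\pi$. If also $\lambda=n$, the blocks are singletons and their observation functions do not depend on the environment.

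If $m\ge2$, use the following prefix.

1. From a single initial state, a dummy action leads to a uniform state $p\in\mathbb Z_m$. Environment $i$ emits $z_1=v_i+p$.
2. An action $a_2\in\mathbb Z_m$ leads to the entry state of block $(u,a_2-p)$, with $u$ uniform.

This adds $1+m+k\le2k+1$ states. Let $\tau$ play $a_2=z_1$, so that the width is $m$.

Fix a policy $\sigma$, and let $\sigma_h$ be its continuation after the prefix history $h$. Since $z_1$ is uniform, the law of $h$ does not depend on $i$. The block of $i$ runs exactly when $a_2=z_1$ and $u=u_i$. Hence
$$\hat V_i^\sigma=\gamma^d\,\mathbb E_h\bigl[\chi(h)V_i^{\sigma_h}\bigr] \tag{2}$$
with $\chi(h)=\mathbf 1[a_2=z_1]$. Under $\tau$ we have $\chi=1$, which gives (1). In general $\chi\le1$ and $V_i^{\sigma_h}\ge0$, so $\hat V_i^\sigma\le\gamma^dV_i^{\pi_\sigma}$ for every $i$. This proves soundness. $\square$

**Proof of Theorem 2.** We give a construction for any positive integers $\ell,r,B$ with $\ell rB\ge n$, and choose these parameters at the end.

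*Encoding the rewards.* Let $x$ be uniform on $\{\pm1\}^B$. Put $X=\sum_ex_e$ and $\theta=\mathbb E[x_1\operatorname{sgn}X]=\mathbb E|X|/B$, where $\operatorname{sgn}0=0$. We have $\mathbb EX^2=B$ and $\mathbb EX^4\le3B^2$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ therefore gives $\theta\ge1/\sqrt{3B}$. For $B=1$ we have $\theta=1$.

For $y\in[0,1]^B$, let $\xi_1,\dots,\xi_B$ be independent signs with means $y_1,\dots,y_B$, and define
$$F(x,y)=\theta^{-1}\,\mathbb E_\xi\operatorname{sgn}\sum_ex_e\xi_e .$$
Then $|F|\le1/\theta$, the function $F$ is odd in $x$, and $\mathbb E_x[x_eF(x,y)]=\mathbb E\xi_e=y_e$. Consequently, for $z\in\{\pm1\}$,
$$\mathbb E_xF(x,y)=0,\qquad\mathbb E_x[F(x,y)\mid x_e=z]=zy_e. \tag{3}$$

*The model.* Partition $[n]$ into possibly empty blocks of size at most $B$, indexed by $[r]\times\mathbb Z_\ell$. Let $i$ occupy position $e_i$ in block $(u_i,v_i)$. The prefix is as follows.

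1. A dummy action leads to a uniform state $p\in\mathbb Z_\ell$. Environment $i$ emits $z_1=v_i+p$.
2. An action $a_2\in\mathbb Z_\ell$ leads to the state $(u,a_2-p,x)$, with $u$ and $x$ independent and uniform. Environment $i$ emits $z_2=x_{e_i}$ if $(u,a_2-p)=(u_i,v_i)$, and a fresh uniform sign otherwise.
3. An action $a_3\in\{\pm1\}$ leads to the entry state of the selected block. The vector $a_3x$ is stored in the state from then on.

In block state $s$, action $a$ earns $rF(a_3x,y)$, where $y$ lists the rewards $R_j(s_j,a)$ of the block's members, padded with zeros. This reward does not depend on the environment. Let $\tau$ play $a_2=z_1$ and $a_3=z_2$. The width is $2\ell$, the range is at most $2r/\theta$, and the size is at most
$$1+\ell+\ell r2^B(q^B+2).$$
If $\ell=1$, we omit the first step and the state $p$.

*Correctness.* Fix $\sigma$ and $i$. The observation $z_1$ is uniform, and $z_2$ is uniform given $z_1,a_2,u$. So the law of $h$ does not depend on $i$, and $u$ is independent of $h$.

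Condition on $h$ and $u$. The vector $x$ affects neither the block's transitions nor its observations, so it is independent of the subsequent block states and actions. If the block is not that of $i$, then $x$ is still uniform, and (3) makes every expected reward zero. If it is the block of $i$, then $x$ is uniform subject to $x_{e_i}=z_2$. By (3) and oddness, the reward then averages to $ra_3z_2R_i(s_i,a)$.

Thus (2) holds with $\chi(h)=\mathbf 1[a_2=z_1]\,a_3z_2$. Again $\chi\le1$, with equality under $\tau$, so the simulation is sound.

*Parameters.* For (a), take $\ell=B=1$ and $r=n$. The blocks are singletons, so only the generation of the observed sign depends on the environment.

For (b), take $B$ as stated, $\ell=\lfloor m/2\rfloor\ge m/3$ and $r=\lceil n/(\ell B)\rceil$. The hypotheses give $20n/(m\lambda)\le\lambda/20$ and $1\le\lambda/20$, so $\sqrt B\le\lambda/10$. The range is at most
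$$2\sqrt3\Bigl(\frac n{\ell\sqrt B}+\sqrt B\Bigr)\le2\sqrt3\Bigl(\frac{3\lambda}{20}+\frac\lambda{10}\Bigr)<\lambda .$$
Since $\ell r\le3n/2$ and $q^B+2\le2q^B$, the size is at most $4n(2q)^B$. $\square$

**Proof of Theorem 3.** The POMDP draws a hidden uniform index $J\in[n]$ and runs $K$ episodes, each consisting of three parts.

1. A dummy step draws a uniform environment $j$, a state from $b_j$, and a time $u\in[H]$ with probability $\gamma^{u-1}/D$. All three are hidden.
2. The agent plays $H$ steps in environment $j$. At time $u$, the episode is secretly marked a success with probability $R_j(s_u,a_u)$.
3. A dummy step reveals $j$ and whether the episode was a success.

Let $W_i$ be the number of successful episodes in environment $i$. In a final step, the agent announces $v\in\{0,\dots,K\}$ and receives the only reward,
$$\frac{nD}K\bigl(v-n(v-W_J)^+\bigr).$$
The state stores $J$, $W_J$, the episode number, a clock, $j$, $u$, the state of $\mathcal M$ and the success bit. This gives the stated size.

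The episodes and the announcement are independent of $J$. Averaging over $J$,
$$\hat V^\sigma=\frac{nD}K\,\mathbb E\Bigl[v-\sum_i(v-W_i)^+\Bigr]\le\frac{nD}K\,\mathbb E\min_iW_i, \tag{4}$$
with equality if the agent announces $v=\min_iW_i$.

Given $\sigma$, let $\pi$ choose a uniform episode number, sample the earlier episodes internally, and act as $\sigma$ does in the chosen episode. Each episode's environment is independent of the preceding history, so $\mathbb EW_i=KV_i^\pi/(nD)$. Now (4) gives $\hat V^\sigma\le V^\pi$.

Conversely, play any policy $\pi$ afresh in every episode and announce $\min_iW_i$. Then $W_i$ is binomial with parameters $K$ and $p_i=V_i^\pi/(nD)\le1/n$. For $x>0$,
$$\mathbb Ee^{x(Kp_i-W_i)}\le e^{Kp_i(e^{-x}-1+x)}\le e^{Kx^2/(2n)}.$$
By Jensen's inequality, $\mathbb E\max_i(Kp_i-W_i)\le(\ln n)/x+Kx/(2n)$. The best $x$ makes this $\sqrt{2K\ln n/n}$. By the equality case of (4), the value is at least $V^\pi-D\sqrt{2n\ln n/K}\ge V^\pi-\epsilon D$. $\square$

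### A.2 Proofs from Section 5

Both proofs use the following setup.

*The prefix.* Let $\beta_j$ be the state distribution after $\tau$ in environment $j$ of $\hat{\mathcal M}$. Each action sequence that $\tau$ can play, when played regardless of the observations, gives a state distribution that does not depend on $j$. Let $\mu$ be the average of these at most $m$ distributions. Under $\tau$, the probability of a state-action path is the product of its initial and transition probabilities and a factor of at most one, which accounts for the observations and the policy. Summing over paths gives
$$\beta_j\le m\mu\qquad\text{for all }j. \tag{5}$$

*Isolating an environment.* From now on, $\pi$ ranges over finite mixtures of fixed action sequences. Always playing $i$ earns $0$ in environment $i$ of the counter model and $D$ in the others. Let $\pi^{(i)}$ be the equal mixture of this policy and $\pi$. Its robust value is $V_i^\pi/2$. Define the affine functions
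$$E_{ij}(\pi)=\gamma^{-d}\hat V_j^{\tau\pi^{(i)}}-\tfrac12V_i^\pi .$$
Then $\min_jE_{ij}(\pi)$ is zero in Theorem 4, and has absolute value at most $\epsilon H$ in Theorem 5.

*Reading a counter.* For $g\in\mathbb Z_q^n$, fix a word of length $nq$ that plays each action $i$ exactly $g_i\in\{0,\dots,q-1\}$ times and is padded with $+$. Let $P_g$ be its transition matrix in $\hat{\mathcal M}$.

Let $\pi_\pm$ play the words of $g^1,\dots,g^t$ and then always play $\pm$. Put $X^t=g^1+\dots+g^t$ and $D_t=\sum_{u=tnq+1}^H\gamma^{u-1}$. The rewards earned before the two policies diverge cancel, so
$$2\bigl(E_{ij}(\pi_+)-E_{ij}(\pi_-)\bigr)=D_t\bigl(\beta_jP_{g^1}\cdots P_{g^t}f_j-\operatorname{sg}(X^t_i)\bigr). \tag{6}$$
Here $f_j(s)$ is the difference between the discount-weighted average rewards of always playing $+$ and always playing $-$ from $s$, over the remaining time. Thus $|f_j|\le\lambda$. If $H=\infty$, then $f_j$ does not depend on $t$. In an observation-only simulation, it does not depend on $j$.

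Now let $g^1,g^2,\dots$ be independent and uniform, and let $Y_t\sim P_{g^t}(Y_{t-1},\cdot)$. A subscript on $\mathbb E$ or $\mathbb P$ gives the law of $Y_0$. For $x$ uniform on $\mathbb Z_q$, put $\kappa=\mathbb E|c(x)|\ge\mathbb E\,c(x)^2\ge1/2$. Let $\omega=e^{2\pi\sqrt{-1}/q}$.

**Proof of Theorem 4.** Fix $i$. All the functions $E_{ij}$ are nonnegative, and one of them vanishes identically. Otherwise we could choose, for each $j$, a policy at which $E_{ij}$ is positive, and the average of these policies would make all of them positive.

Write $\beta_i,f_i$ for the data of an environment whose function vanishes. Multiplying (6) by $c(X_i^t)$ and averaging gives
$$\mathbb E_{\beta_i}\bigl[c(X_i^t)f_i(Y_t)\bigr]=\kappa\qquad(t\ge1).$$

Define $Q_i=\mathbb E_g[\omega^{g_i}P_g]$, so that $(Q_i^tf_i)(s)=\mathbb E_s[\omega^{X_i^t}f_i(Y_t)]$. The powers of $Q_i$ are bounded. The Cesàro averages of $Q_i^tf_i$ therefore converge to a vector $\zeta_i$, which satisfies
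$$Q_i\zeta_i=\zeta_i,\qquad\operatorname{Re}(\beta_i\zeta_i)=\kappa,\qquad\operatorname{Re}\bigl(\omega^x\zeta_i(s)\bigr)\le\lambda\kappa \tag{7}$$
for all $s$ and all $x\in\mathbb Z_q$. The inequality holds because $x+X_i^t$ is uniform and $|f_i|\le\lambda$.

*Sizes of recurrent classes.* Let $C$ be a recurrent class of $\bar P=\mathbb E_gP_g$. Since $|\zeta_i|\le\bar P|\zeta_i|$, the maximum principle shows that $|\zeta_i|$ is constant on $C$. Let $I_C$ be the set of $i$ for which this constant is nonzero.

Fix $s\in C$ and $i\in I_C$. By (7), $\zeta_i(s)$ is an average of the numbers $\omega^{g_i}\zeta_i(s')$, all of which have the same modulus as $\zeta_i(s)$. Equality in the triangle inequality forces
$$\zeta_i(s)=\omega^{g_i}\zeta_i(s')\qquad\text{whenever }P_g(s,s')>0.$$
Every $g$ has such a successor $s'\in C$, and this successor determines $(g_i)_{i\in I_C}$. Hence
$$|C|\ge q^{|I_C|}. \tag{8}$$

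*Covering the counters.* Put $k=m\lambda$, and let $p_C$ be the probability that the chain started from $\mu$ ends in $C$. By (7) and (5),
$$\kappa=\mathbb E_{\beta_i}\operatorname{Re}\bigl(\omega^{X_i^t}\zeta_i(Y_t)\bigr)\le k\kappa\,\mathbb P_\mu\bigl(\zeta_i(Y_t)\ne0\bigr).$$
Letting $t\to\infty$ gives $\sum_{C:\,i\in I_C}kp_C\ge1$.

Set $w_C=\min(1,kp_C)$. We still have $\sum_{C:\,i\in I_C}w_C\ge1$ for each $i$. Thus $\sum_Cw_C|I_C|\ge n$, while $\sum_Cw_C\le k$. We apply (8) and then Jensen's inequality, placing the unused weight $k-\sum_Cw_C$ at $0$:
$$N\ge\sum_Cw_C\,\varphi(|I_C|)\ge k\,\varphi\Bigl(\frac1k\sum_Cw_C|I_C|\Bigr)\ge\Phi(k).$$

*Common rewards.* Suppose that all $f_i$ are equal. The variables $\omega^{X_i^t}$, $i\in[n]$, are orthonormal. Bessel's inequality gives $\sum_i|(Q_i^tf_i)(s)|^2\le\lambda^2$, and by convexity $\sum_i|\zeta_i(s)|^2\le\lambda^2$.

By (8) and Cauchy–Schwarz, $\sum_i|\zeta_i(s)|\le\lambda\sqrt{\log_qN}$ at every recurrent state. This bound extends to all states, because $|\zeta_i|\le\bar P^t|\zeta_i|$ for every $t$. Now (7) and (5) give
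$$\frac n2\le\sum_{i,s}\beta_i(s)|\zeta_i(s)|\le m\lambda\sqrt{\log_qN}.$$
By Cauchy–Schwarz and (5), the middle sum is also at most
$$\Bigl(n\sum_{i,s}m\mu(s)|\zeta_i(s)|^2\Bigr)^{1/2}\le\lambda\sqrt{nm}.$$
These two estimates prove the remaining claims. $\square$

**Proof of Theorem 5.** Put $\eta=\epsilon/(2n)$ and $t=\lceil3q^2\epsilon^{-2}\ln(1/\eta)\rceil$. The assumption on $H$ gives $D_{t+1}\ge H/2$.

Fix $i$. There are finitely many action sequences, so the minimax theorem gives a convex combination of the functions $E_{ij}$ that is at most $\epsilon H$ everywhere. It is also at least $-\epsilon H$, since each $E_{ij}$ is. By (6), the same combination of the numbers $\beta_jP_{g^1}\cdots P_{g^{t+1}}f_j$ lies within $8\epsilon$ of $\operatorname{sg}(X_i^{t+1})$. Multiply by $c(X_i^{t+1})$ and average. Some environment, whose data we call $\beta_i,f_i$, then satisfies
$$\mathbb E_\mu\bigl[\psi_i(Y_0)\,c(X_i^{t+1})\,f_i(Y_{t+1})\bigr]\ge(1-8\epsilon)\kappa . \tag{9}$$
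Here $\psi_i=\beta_i/\mu$ has mean one and, by (5), values in $[0,m]$. From now on $Y_0\sim\mu$.

*Many counters are retained.* Let $Y=(Y_0,\dots,Y_t)$, and define
$$\rho_i=\bigl|\mathbb E[\omega^{X_i^t}\mid Y]\bigr|,\qquad I=\{i:\rho_i\ge\eta\}.$$
Given $Y$, the pair $(g^{t+1},Y_{t+1})$ is independent of $X^t$. The event $i\notin I$ therefore contributes at most $\lambda\eta\le\epsilon\kappa$ to (9), where we use $\lambda\le n$. Hence
$$\mathbb E\bigl[\mathbf 1[i\in I]\,\psi_i(Y_0)\,c(X_i^{t+1})\,f_i(Y_{t+1})\bigr]\ge(1-9\epsilon)\kappa. \tag{10}$$
Given $Y$, the vector $X^{t+1}$ is uniform. The left side of (10) is thus at most $m\lambda\kappa\,\mathbb P(i\in I)$, which gives
$$\mathbb E|I|\ge(1-9\epsilon)\frac n{m\lambda}. \tag{11}$$

If all $f_i$ are equal, sum (10) over $i$. Given $Y$, the variables $c(X_i^{t+1})$ are independent, centered and bounded by one. By Cauchy–Schwarz, the sum is at most $m\lambda\sqrt{\mathbb E|I|}$. In this case,
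$$\mathbb E|I|\ge\Bigl(\frac{(1-9\epsilon)n}{2m\lambda}\Bigr)^2. \tag{12}$$

*Retained counters cost states.* Fix a value of $Y$ and an index $i\in I$. Let $\nu_u$ be the conditional law of $g_i^u$. Put $p_u=1-\max_x\nu_u(x)$ and $r_u=|\sum_x\nu_u(x)\omega^x|$. The vectors $g^1,\dots,g^t$ are conditionally independent, because their conditional law is proportional to $\prod_uP_{g^u}(Y_{u-1},Y_u)$. So $\prod_ur_u=\rho_i\ge\eta$.

For independent $x,x'\sim\nu_u$,
$$-2\ln r_u\ge1-r_u^2=\mathbb E[1-c(x-x')]\ge\frac8{q^2}\,\mathbb P(x\ne x')\ge\frac8{q^2}\,p_u .$$
The average of $p_1,\dots,p_t$ is therefore at most $q^2\ln(1/\eta)/(4t)\le\epsilon^2/12$.

Let $\operatorname{Ent}$ denote entropy to base $q$. The binary entropy of $p$ is at most $2\sqrt p$ bits, so $\operatorname{Ent}(\nu_u)\le2\sqrt{p_u}+p_u\le3\sqrt{p_u}$. By concavity, $\sum_u\operatorname{Ent}(\nu_u)\le\epsilon t$. For $i\notin I$, the corresponding sum is at most $t$.

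The state $Y_0$ is independent of the increments, and $(Y_1,\dots,Y_t)$ takes at most $N^t$ values. Together with subadditivity of entropy, this gives
$$tn-t\log_qN\le\operatorname{Ent}(g^1,\dots,g^t\mid Y)\le t\bigl(n-(1-\epsilon)\mathbb E|I|\bigr).$$
Thus $\log_qN\ge(1-\epsilon)\mathbb E|I|$. Combining this with (11) and (12) proves both claims. $\square$
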